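# Optimal Learning of Ensemble Lotteries from Pairwise Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $k$ out of $m$ candidates should offer, on most tasks, an answer at least as good as that of any fixed rival. We ask how many pairwise comparisons are needed to learn the best lottery over such ensembles. Recent work attains a $1-1/e$ fraction of the optimal value, up to additive error $\varepsilon$, with $\widetilde O(mk^3/\varepsilon^4)$ comparisons.

We attain the optimal value itself, up to $\varepsilon$, with $O(m\log m/\varepsilon^2)$ comparisons for every $k$. We prove a matching lower bound, including the logarithm, when $2\le k\le m^{1/20}$ and $\varepsilon\le 1/(144k)$. Once $\varepsilon>2/(k+1)$, the cost drops to $O(m\log m/\varepsilon)$. The algorithm runs in time $m^{O(1/\varepsilon)}$, and under the randomized Exponential Time Hypothesis the order of this exponent is optimal, even with complete rankings. Both lower bounds also apply to selecting a single committee.

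## 1 Introduction

A writing assistant may show drafts from several models and let the user keep one. Its designer wants a selection that no other model would often improve on. The available evidence is comparative: on a given task, a judge says which of two drafts is better.

Randomizing the selection can help. If three models are ranked in the three cyclic orders equally often, each loses to some rival on two thirds of the tasks. A uniformly random model loses to any fixed rival on only one third. The paper *Efficient Ensemble Selection from Binary and Pairwise Feedback* (Anonymous, 2026; see also Neoh et al., 2026), which we call EES, studies how to learn the best such lottery over committees of size $k$. With error probability $\delta$, its Theorem 4.5 obtains a $1-1/e$ fraction of the optimum, minus $\varepsilon$, from

$$O\big(mk^3\varepsilon^{-4}\log m\,\log(emk^2/(\delta\varepsilon))\big)$$

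comparisons. This leaves open both the attainable value and its cost:

> *How close can we get to the best lottery, and how much feedback and computation does this take?*

### 1.1 Our Contributions

**The optimal value with fewer comparisons.** We replace the factor $1-1/e$ by $1$ and reduce the comparison count to $O(m\varepsilon^{-2}\log(m/\delta))$ (Theorem 3.3). The running time is polynomial for every fixed $\varepsilon$. A variant attains the factor $2/3>1-1/e$ with the same bound on both comparisons and running time (Corollary 3.4).

**A matching query lower bound.** For $2\le k\le m^{1/20}$ and $\varepsilon\le1/(144k)$, every adaptive algorithm needs $\Omega(m\varepsilon^{-2}\log m)$ comparisons (Theorem 4.2). At constant error probability, the query complexity in this range is therefore $\Theta(m\varepsilon^{-2}\log m)$. The pairwise query lower bounds in EES are $\Omega(m/\varepsilon^2)$ and concern single candidates.

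**A matching computational lower bound.** Under the Exponential Time Hypothesis (ETH), accuracy $\varepsilon$ requires a running-time exponent of order $1/\varepsilon$, for lotteries and for single committees (Theorem 4.4). Theorem 4.2 of EES excludes an efficient approximation scheme for single committees under the stronger Gap-ETH, and its reduction gives an exponent of order only $1/\sqrt\varepsilon$. Our bound shows that the approximation scheme in that theorem has the optimal exponent, up to a constant factor.

### 1.2 Related Work

Our algorithm builds on the *stable lotteries* of Cheng et al. (2020), who proved their existence and computed approximately stable lotteries from complete rankings. Their argument gives a lottery of value at least $k/(k+1)$; see also Charikar et al. (2025). Cai & Zheng (2026) reach this value through no-regret self-play. Haghtalab et al. (2026) find approximately stable committees from $\mathrm{poly}(m)$ users with $\widetilde O(k)$ comparisons each. These works aim at a universal threshold, whereas we compete with the optimum of the given instance. The ratio $k/(k+1)$ is thus not ours, and combining it with enumeration already gives some approximation scheme. Our contribution is the optimal comparison count and the two lower bounds.

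The update rule is multiplicative weights for zero-sum games (Freund & Schapire, 1999), with sampled opponents as in Grigoriadis & Khachiyan (1995).

Kehne (2026) determines the sample complexity of maximum coverage when each sample is a complete ballot. Our query lower bound must also handle algorithms that inspect tasks partially and return to them. We do so through a testing problem of the kind introduced by Balcan et al. (2012). Taking a union bound over the possible query sets is a technique from that literature (see also Alon et al., 2016).

For maximum coverage with a constant gap, Manurangsi (2020) obtains the optimal exponent under Gap-ETH, and Guruswami et al. (2024) obtain an almost optimal one under ETH. We need a gap of only $\Omega(1/k)$, which we obtain directly from the codes of Gallager (1963). Using codes to create such gaps follows Karthik & Livni-Navon (2021) and Guruswami et al. Converting tests into coverage follows Feige (1998).

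## 2 Model and Objectives

We use the pairwise model of EES. The candidates are $C=[m]$, and $\mathcal S_k$ is the set of committees of size $k$, where $1\le k<m$.

**Pairwise outcomes.** Tasks are independent, and each has a hidden strict ranking of $C$ drawn from an unknown distribution. One query compares two candidates on one task. An algorithm may return to earlier tasks. We write $x\succ S$ when $x$ is strictly above every member of $S$, which never happens when $x\in S$.

**Losses and winning values.** The *loss* of $S$ against a rival $x$ is $\ell(S,x)=\Pr[x\succ S]$. We extend $\ell$ bilinearly to lotteries $p$ over $\mathcal S_k$ and distributions $\lambda$ over $C$. Define

$$L(p)=\max_{x\in C}\ell(p,x),\qquad \theta(p)=1-L(p).$$

The best winning values of a single committee and of a lottery are

$$\theta_k^*=\max_{S\in\mathcal S_k}\theta(S)\quad\text{and}\quad\theta_k^{\rm lot}=\max_p\theta(p)\ge\theta_k^*.$$

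**Probability and computation.** Throughout, $\varepsilon,\delta\in(0,1)$ and logarithms are natural. Lotteries are returned as lists of committees with probabilities. Our upper bounds on time count arithmetic operations and random draws.

## 3 Learning the Best Lottery

The algorithm of EES runs a complete greedy selection before each update of the rival weights. We update after every task. We also use the fact that good lotteries seldom lose, so their observed losses have small variance.

### 3.1 Why the optimal loss is small

For a distribution $\lambda$ over $C$, let $p_\lambda$ be the lottery that draws $k$ independent candidates from $\lambda$ and pads the resulting set to size $k$ by a fixed rule.

**Lemma 3.1** (Cheng et al., 2020). *For every $\lambda$, $\ell(p_\lambda,\lambda)\le1/(k+1)$. Consequently, $\theta_k^{\rm lot}\ge k/(k+1)$.*

*Proof.* Among $k+1$ independent draws from $\lambda$, at most one is strictly above all the others. Symmetry gives the first claim, and the minimax theorem gives the second. □

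### 3.2 Reweighting after every task

The algorithm has two modes. The *enumerating* mode keeps a weight for every committee. The *sampling* mode builds its committees from the rival weights.

**Algorithm 1** (accuracy $\varepsilon$, error probability $\delta$).

Set $u=\log((m+3)/\delta)$, and add $k\log m$ to $u$ in the enumerating mode. Set

$$\beta=\max\{\varepsilon,1/(k+1)\},\qquad\eta=\frac{\varepsilon}{16\beta},\qquad T=\Big\lceil\frac{18u}{\eta\varepsilon}\Big\rceil.$$

Let $\lambda_1$ and $p_1$ be uniform. For $t=1,\dots,T$:

1. In the sampling mode, set $p_t=p_{\lambda_t}$. In both modes, draw $S_t\sim p_t$ and a fresh task.
2. Find the best member of $S_t$ and compare it with each nonmember. This reveals $a_t(x)=\mathbf 1\{x\succ S_t\}$ for all $x$. Update $\lambda_{t+1}(x)\propto\lambda_t(x)e^{\eta a_t(x)}$.
3. In the enumerating mode, also draw $x_t\sim\lambda_t$ and compare it with every other candidate. This reveals $b_t(S)=\mathbf 1\{x_t\succ S\}$ for all $S$. Update $p_{t+1}(S)\propto p_t(S)e^{-\eta b_t(S)}$.

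Return the uniform lottery $\widehat p$ over $S_1,\dots,S_T$.

**Proposition 3.2.** *Algorithm 1 uses at most $2mT$ comparisons. With probability at least $1-\delta$, it returns a lottery with $\theta(\widehat p)\ge\theta_k^{\rm lot}-\varepsilon$ in the enumerating mode, and with $\theta(\widehat p)\ge k/(k+1)-\varepsilon$ in the sampling mode.*

The proof is in Appendix A.1. A round takes $O(m^k)$ time in the enumerating mode. In the sampling mode it takes $O(m)$ time, using the alias method for the $k$ draws.

### 3.3 The total cost

Learning among $m^k$ committees contributes a factor $k\log m$ to $T$. The small loss contributes a factor $1/(k+1)$. The two dependences on $k$ cancel.

**Theorem 3.3.** *With probability at least $1-\delta$, we can find a lottery $p$ with $\theta(p)\ge\theta_k^{\rm lot}-\varepsilon$ at the following cost.*

*(i) If $\varepsilon\le2/(k+1)$, we use $O\big(m\varepsilon^{-2}(\log m+k^{-1}\log(1/\delta))\big)$ comparisons and $O(m^k\varepsilon^{-2}\log(m/\delta))$ time. In this case $k<2/\varepsilon$.*

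*(ii) If $\varepsilon>2/(k+1)$, we use $O(m\varepsilon^{-1}\log(m/\delta))$ comparisons and time.*

*Proof.* For (i), use the enumerating mode. Here $\beta\le2/(k+1)$, so $T=O(u/(k\varepsilon^2))$. For (ii), use the sampling mode at accuracy $\varepsilon/2$. Then $\eta=1/16$ and $T=O(u/\varepsilon)$, and the value is at least $1-1/(k+1)-\varepsilon/2\ge1-\varepsilon$. □

Allowing a multiplicative loss gives time polynomial in $m$, $k$, and $1/\varepsilon$ together.

**Corollary 3.4.** *For every integer $s\ge1$, with probability at least $1-\delta$ we can find a lottery with*

$$\theta(p)\ge\frac{s+1}{s+2}\,\theta_k^{\rm lot}-\varepsilon$$

*using $O(m\varepsilon^{-2}\log(m/\delta))$ comparisons and $O(m^s\varepsilon^{-2}\log(m/\delta))$ time.*

*Proof.* Use Theorem 3.3 when $k\le s$, and the sampling mode otherwise. □

The same cancellation applies to single committees, with an extra logarithm for sorting (Appendix A.2).

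**Proposition 3.5.** *With probability at least $1-\delta$, a committee with $\theta(S)\ge\theta_k^*-\varepsilon$ can be found using $O(m\varepsilon^{-2}\log m\log(m/\delta))$ comparisons.*

## 4 Lower Bounds

Call a lottery *$\varepsilon$-adequate* if $\theta(p)\ge\theta_k^*-\varepsilon$. A lottery within $\varepsilon$ of the best lottery is adequate, and so is a committee within $\varepsilon$ of the best committee. Lower bounds for this weaker goal therefore apply to both problems.

### 4.1 Reduction from grouped coverage

A lottery can defend against a rival simply by including it from time to time. To embed a hard problem, we introduce many interchangeable rivals and make every seat too valuable to spend on one of them.

A *grouped instance* consists of $k\ge2$ disjoint nonempty groups $B_1,\dots,B_k$, with union $B$, and a distribution over pairs $(\sigma,A)$. Here $\sigma$ ranks $B$, and $A$ is a possibly empty prefix of $\sigma$, whose members we call *solvers*. A *transversal* consists of one member of each group. For a transversal $S$, let

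$$\rho(S)=\Pr[S\cap A=\varnothing],\qquad\kappa(S)=\max_{x\in B}\Pr[x\succ S\text{ in }\sigma].$$

Add a set $D$ of at least $22k$ *dummy* candidates. Fix $0<w\le k$, and put $Z=10+12k+w\le18k$. We define a distribution over rankings of $B\cup D$. The dummies always appear consecutively, in an independent uniformly random order. The symbol $B_j^\pm$ denotes a fixed order of $B_j$ or its reverse, with equal probability. The set $B\setminus B_j$ appears in any fixed order.

| Ranking | Probability |
|---|---|
| $B_j^\pm\succ D\succ B\setminus B_j$ | $12/Z$ for each $j$ |
| $D\succ B_j^\pm\succ B\setminus B_j$ | $10/(kZ)$ for each $j$ |
| $\sigma$, with $D$ inserted directly after $A$ | $w/Z$ |

Write $\bar\ell(S)$ for the average of $\ell(S,x)$ over $x\in D$. Every lottery satisfies $L(p)\ge\mathbb E_{S\sim p}\bar\ell(S)$.

**Lemma 4.1.** *A transversal $S$ has $\bar\ell(S)=(10+w\rho(S))/Z$. If also $w\kappa(S)\le1$, then $L(S)=\bar\ell(S)$. Every committee that is not a transversal has $\bar\ell(S)\ge10.5/Z$.*

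*Proof.* A dummy beats a transversal never in the first row, always in the second, and with probability $\rho(S)$ in the third. In the first two rows, a rival $x\in B_j$ can win only when the index is $j$, and then with probability at most $1/2$. Hence $Z\ell(S,x)\le6+5/k+w\kappa(S)$, which is less than $10$ when $w\kappa(S)\le1$.

Now suppose that $S$ is not a transversal and contains $i$ dummies. It omits $g\ge\max\{i,1\}$ groups entirely. A uniformly random dummy lies outside $S$ with probability at least $21/22$. It then precedes the dummies in $S$ with probability $1/(i+1)$. In that event it wins in the second row, and in the first row for each omitted group. Therefore

$$Z\bar\ell(S)\ge\frac{21}{22}\cdot\frac{10+12g}{i+1}\ge\frac{21}{22}\cdot11=10.5.\qquad\square$$

### 4.2 The number of comparisons

**Theorem 4.2.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$, $2\le k\le m^{1/20}$, and $0<\varepsilon\le1/(144k)$. Suppose an adaptive algorithm returns an $\varepsilon$-adequate lottery with probability at least $2/3$ on every distribution. Then its worst-case expected number of comparisons is at least $c\,m\varepsilon^{-2}\log m$.*

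We hide one useful candidate among about $m/2$ candidates that all solve half of the tasks. The useful one does slightly better on the tasks missed by a hidden set of $k-1$ partners. Even if the outcomes of all possible partners are revealed for free, recognizing the useful candidate takes $\Omega(\varepsilon^{-2}\log m)$ observations of it. The algorithm must pay this price for a constant fraction of all candidates. Appendix B gives the proof.

A simpler construction shows that Theorem 3.3(ii) is tight up to its logarithm (Appendix B.4).

**Proposition 4.3.** *If $2\le k\le m/6$ and $\varepsilon\le1/2$, returning an $\varepsilon$-adequate lottery with probability at least $2/3$ requires at least $m/(12\varepsilon)$ expected comparisons in the worst case.*

Thus, for $2\le k\le m^{1/20}$, reducing $\varepsilon$ by a constant factor near $1/k$ raises the cost from $\widetilde\Theta(mk)$ to $\Theta(mk^2\log m)$.

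### 4.3 Running time when all rankings are known

**Theorem 4.4.** *Under ETH, there is a constant $c>0$ such that the following holds for every fixed $\varepsilon\in(0,c)$. Given $k$ and $n$ complete rankings of $m$ candidates, no deterministic algorithm finds an $\varepsilon$-adequate lottery for their uniform distribution in time $O((mn)^{c/\varepsilon})$. Under randomized ETH, the same holds for bounded-error randomized algorithms.*

A multiplicative $(1-\varepsilon)$-approximation is $\varepsilon$-adequate. The theorem therefore excludes approximation schemes with running time $f(1/\varepsilon)(mn)^{o(1/\varepsilon)}$ for either objective.

The reduction arranges a satisfying assignment in a matrix and lets a committee choose its rows and columns. Encoding the rows ensures that any inconsistency fails an $\Omega(1/k)$ fraction of certain local tests. Lemma 4.1 preserves a gap of this order. Appendix C gives the details.

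## 5 Conclusion

The best lottery can be learned to additive accuracy $\varepsilon$ with $O(m\varepsilon^{-2}\log m)$ comparisons, whatever the committee size. This count is optimal in the range of Theorem 4.2, and the running-time exponent has optimal order under randomized ETH.

Our matching query bound does not cover $k=1$, committees larger than $m^{1/20}$, or accuracies between $1/(144k)$ and $2/(k+1)$. We also leave a logarithmic gap for coarser accuracies and for single committees.

## A Upper Bounds: Proofs

For a random variable $X\in[0,1]$ and $|s|\le1$, the inequality $e^{sX}\le1+(s+s^2)X$ gives

$$\mathbb Ee^{sX}\le\exp\big((s+s^2)\mathbb EX\big).\tag{1}$$

Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration, with conditional means $\mu_t$. By (1), $\exp\sum_t(sX_t-(s+s^2)\mu_t)$ is a supermartingale. Take $s=\pm\eta$ with $0<\eta\le1$. By Markov's inequality, each of the following two bounds fails with probability at most $e^{-u}$:

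$$(1-\eta)\sum_t\mu_t-\frac u\eta\ \le\ \sum_tX_t\ \le\ (1+\eta)\sum_t\mu_t+\frac u\eta.\tag{2}$$

### A.1 Proof of Proposition 3.2

Steps 2 and 3 each use $m-1$ comparisons. For the value guarantee, let $G=\sum_t\ell(p_t,\lambda_t)$. We first bound the output's loss in terms of $G$, and then bound $G$. We use at most $m+3$ one-sided instances of (2), which hold together with probability at least $1-\delta$.

**The rival weights.** Apply (1) to each normalizing factor in Step 2. For every $x$, the product of these factors is at least $m^{-1}\exp(\eta\sum_ta_t(x))$. Hence

$$\sum_ta_t(x)\le(1+\eta)\sum_t\langle\lambda_t,a_t\rangle+u/\eta.$$

Given the earlier rounds and $S_t$, the mean of $a_t(x)$ is $\ell(S_t,x)$. Given only the earlier rounds, the mean of $\langle\lambda_t,a_t\rangle$ is $\ell(p_t,\lambda_t)$. Applying (2) to these $m+1$ sequences yields

$$(1-\eta)\,T\,L(\widehat p)\le(1+\eta)^2G+4u/\eta.\tag{3}$$

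**The committee weights.** In the enumerating mode, let $p^*$ be an optimal lottery and put $L_0=L(p^*)$. Apply the same argument to the normalizing factors in Step 3, and average the resulting inequality over $S\sim p^*$. Since $\log|\mathcal S_k|\le u$,

$$(1-\eta)\sum_t\langle p_t,b_t\rangle\le\sum_t\langle p^*,b_t\rangle+u/\eta.$$

The two inner products have conditional means $\ell(p_t,\lambda_t)$ and $\ell(p^*,\lambda_t)\le L_0$. Two more applications of (2) give

$$(1-\eta)^2G\le(1+\eta)TL_0+3u/\eta.\tag{4}$$

In the sampling mode, put $L_0=1/(k+1)$. Lemma 3.1 gives $G\le TL_0$, so (4) holds here too.

**Combining the bounds.** In both modes $L_0\le\beta$, by Lemma 3.1. Since $\eta\le1/16$, inequalities (3) and (4) imply

$$L(\widehat p)\le\Big(\frac{1+\eta}{1-\eta}\Big)^3L_0+\frac{9u}{\eta T}\le L_0+8\eta\beta+\frac\varepsilon2=L_0+\varepsilon.\qquad\square$$

### A.2 Proof of Proposition 3.5

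Theorem 2 of Charikar et al. (2025) implies that, for every $1\le s<m$, every ranking profile has a size-$s$ committee with $L(S)\le10/s$. By continuity, this extends to all ranking distributions.

Take $s=\min\{k,\lceil20/\varepsilon\rceil\}$, and let $S^\circ$ be a best committee of size $s$. Either $s=k$ or $L(S^\circ)\le\varepsilon/2$. In both cases $L(S^\circ)\le1-\theta_k^*+\varepsilon/2$.

Set $u=\log(2m^{s+1}/\delta)$ and $\eta=\varepsilon s/160<1/2$. Sort the candidates on $T=\lceil16u/(\eta\varepsilon)\rceil=O(\varepsilon^{-2}\log(m/\delta))$ tasks. Let $\widehat S$ minimize the empirical value of $L$ among size-$s$ committees. With probability at least $1-\delta$, both bounds in (2) hold for every size-$s$ committee and every rival. Then

$$L(\widehat S)\le\frac{(1+\eta)L(S^\circ)+2u/(\eta T)}{1-\eta}\le L(S^\circ)+\frac{40\eta}s+\frac{4u}{\eta T}\le L(S^\circ)+\frac\varepsilon2.$$

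Padding $\widehat S$ to size $k$ cannot increase its loss. □

## B Query Lower Bounds: Proofs

Appendices B.1–B.3 prove Theorem 4.2. Asymptotic notation refers to $m\to\infty$ and is uniform over the permitted $k$ and $\varepsilon$ and over all algorithms.

### B.1 A Candidate with Hidden Partners

Set

$$r=k-1,\quad\mu=\frac1k,\quad\tau=144k\varepsilon\le1,\quad M=\lfloor m^{1/5}\rfloor,\quad R=\lfloor m^{3/5}\rfloor.$$

The last group, $V=B_k$, has $\lfloor m/2\rfloor$ candidates. Each of $B_1,\dots,B_r$ consists of $R$ numbered blocks of $M$ candidates. All remaining candidates are dummies, and for large $m$ there are at least $22k$ of them. For $b\in[R]$, let $\mathcal U_b$ be the family of $M^r$ sets that contain one candidate from block $b$ of each of the first $r$ groups.

Each candidate in $B\setminus V$ independently fails to solve a task with probability $\mu^{1/r}$. For $U\in\mathcal U_b$ and a task $d$, define

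$$\phi_U(d)=\mathbf 1\{\text{no member of }U\text{ solves }d\}-\mu.$$

This variable has mean zero and absolute value less than one.

Each $v\in V$ has a *label* in $\{-1,1\}$ on each task, and solves the task when its label is $1$. In the *null instance*, all labels are independent fair signs. The *planted instance* $(v,U)$ changes only the label of $v$. Given the other outcomes, this label equals $y$ with probability $(1+\tau y\phi_U(d))/2$.

The ranking $\sigma$ lists four classes in order: solvers outside $V$, solvers in $V$, nonsolvers outside $V$, and nonsolvers in $V$. Independent uniform priorities order each class. We apply the construction of Section 4.1 with $w=k$.

**Lemma B.1.** *In the planted instance $(v,U)$, every $\varepsilon$-adequate lottery includes $v$ with probability at least $1/2$.*

*Proof.* Let $S^*=U\cup\{v\}$. The order of $B\setminus V$ in $\sigma$ is uniformly random, so a rival in that set precedes all of $U$ with probability at most $1/k$. A rival in $V$ does so only if $U$ has no solver, which has probability $1/k$. Thus $w\kappa(S^*)\le1$. Also,

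$$w\rho(S^*)=\frac{1-\tau(1-\mu)}2\le\frac12-\frac\tau4.$$

Since $\phi_U\le1-\mu$, no transversal has smaller $\rho$. Every transversal that omits $v$ has $w\rho=1/2$.

By Lemma 4.1, every committee has $\bar\ell(S)\ge L(S^*)$, and every committee omitting $v$ has

$$\bar\ell(S)\ge L(S^*)+\frac{\tau}{4Z}\ge L(S^*)+2\varepsilon.$$

An adequate lottery has $\mathbb E\,\bar\ell(S)\le L(S^*)+\varepsilon$, which proves the claim. □

### B.2 Testing One Candidate

Define

$$N=\Big\lfloor\frac{r\log m}{40\mu\tau^2}\Big\rfloor=\Theta(\varepsilon^{-2}\log m).$$

Consider an algorithm with access to $mN$ tasks. We generate outcomes and labels for every task, including those whose ranking does not use them. Call the outcomes of $B\setminus V$ on these tasks the *pool*. We reveal the pool, the priorities, and all random choices of Section 4.1 for free. Only the labels remain hidden. The algorithm adaptively reads them, each at most once.

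Let $P_0$ be the law of the algorithm's view in the null instance, including its internal randomness. Fix $v$, and let $P_v$ be the law in the planted instance $(v,U)$, averaged over uniform $b\in[R]$ and $U\in\mathcal U_b$. Suppose the algorithm reads $N_v$ labels of $v$, namely $y_1,y_2,\dots$ on tasks $d_1,d_2,\dots$. The likelihood ratio $\Lambda=dP_v/dP_0$ is given by

$$\Lambda=\frac1R\sum_bX_b,\qquad X_b=\frac1{M^r}\sum_{U\in\mathcal U_b}\Lambda_U,\qquad\Lambda_U=\prod_{t=1}^{N_v}\big(1+\tau y_t\phi_U(d_t)\big).$$

**Lemma B.2.** *$P_0[N_v\le N\text{ and }\Lambda<0.9]=o(1)$.*

*Proof.* We first bound the correlation between two sets of partners. For $U,U'\in\mathcal U_b$ with $|U\cap U'|=i$, let

$$c_{UU'}=\mathbb E[\phi_U\phi_{U'}]=\mu^{2-i/r}-\mu^2.$$

By convexity in $i$, we have $0\le c_{UU'}\le\mu i/r$. For independent uniform $U,U'\in\mathcal U_b$, it follows that

$$\mathbb E_{U,U'}\exp(\tau^2Nc_{UU'})\le\mathbb E_{U,U'}\,m^{|U\cap U'|/40}\le\Big(1+\frac{m^{1/40}}M\Big)^r=1+o(1).\tag{5}$$

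It remains to handle the adaptive choice of tasks. We do this differently for small and large $N$.

**Case 1: $N\le\sqrt m$.** Fix a sequence $((d_t,y_t))_t$ of length at most $N$ with distinct tasks. Regard the resulting $X_b$ as functions of the random pool. They are nonnegative and independent, because they involve disjoint sets of candidates. Independence across tasks gives

$$\mathbb E\Lambda_U=1,\qquad\mathbb E[\Lambda_U\Lambda_{U'}]\le(1+\tau^2c_{UU'})^N.$$

By (5), $\mathbb EX_b=1$ and $\mathbb EX_b^2\le2$ for large $m$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain $\mathbb Ee^{-sX_b}\le e^{-s+s^2}$ for $s>0$. Taking $s=1/20$ gives

$$\Pr[\Lambda<0.9]\le e^{-R/400}.$$

There are at most $(2mN+1)^N=\exp(O(\sqrt m\log m))$ such sequences. By a union bound, with probability $1-o(1)$ the pool gives $\Lambda\ge0.9$ for all of them. This includes the observed sequence whenever $N_v\le N$.

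**Case 2: $N>\sqrt m$.** We show that no choice of tasks can distort the correlations in many blocks at once. Put $\xi=m^{-1/8}$ and $J=\lceil m^{1/3}\rceil$. Since $\tau^2N\le k^2\log m\le m^{1/10}\log m$,

$$\xi\tau^2N=o(1).\tag{6}$$

For a set $I$ of at most $N$ tasks, call $b$ *bad for $I$* if some $U,U'\in\mathcal U_b$ satisfy

$$\sum_{d\in I}\phi_U(d)\phi_{U'}(d)>Nc_{UU'}+\xi N.$$

For fixed $b$ and $I$, Hoeffding's inequality bounds the probability of this event by $M^{2r}e^{-\xi^2N/2}\le e^{-\xi^2N/4}$, where we use $\xi^2N>m^{1/4}$. These events are independent across $b$, and there are at most $(em)^N$ choices of $I$. The probability that some $I$ has at least $J$ bad blocks is therefore at most

$$(em)^NR^Je^{-J\xi^2N/4}=o(1),$$

because $J\xi^2\ge m^{1/12}$ and $J\log R=o(N)$. From now on, condition on a pool for which every $I$ has fewer than $J$ bad blocks.

Call the multiples of $\lfloor\xi N\rfloor$ *checkpoints*. Let $t_b$ be the first checkpoint $t\le\min\{N,N_v\}$ at which $b$ is bad for $\{d_1,\dots,d_t\}$. If there is none, put $t_b=\min\{N,N_v\}$. Define $\widetilde\Lambda_U$ and $\widetilde X_b$ by stopping the products at $t_b$.

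No block is bad at checkpoint $0$. Hence $t_b$ is at most $\xi N$ steps after a checkpoint at which $b$ is not bad. For all $U,U'\in\mathcal U_b$, this gives

$$\sum_{t\le t_b}\phi_U(d_t)\phi_{U'}(d_t)\le Nc_{UU'}+2\xi N.\tag{7}$$

Under $P_0$, each new label is a fair sign given everything seen so far. The partial products of $\Lambda_U$ therefore form a martingale, and optional stopping gives $\mathbb E_0\widetilde X_b=1$. Reading $y_t$ multiplies $\Lambda_U\Lambda_{U'}$ by a factor with conditional mean $1+\tau^2\phi_U(d_t)\phi_{U'}(d_t)$. Consequently,

$$\Lambda_U\Lambda_{U'}\exp\Big(-\tau^2\sum_t\phi_U(d_t)\phi_{U'}(d_t)\Big),$$

evaluated on the labels read so far, is a nonnegative supermartingale. Optional stopping and (5)–(7) give

$$\mathbb E_0\widetilde X_b^2\le e^{2\xi\tau^2N}\,\mathbb E_{U,U'}\exp(\tau^2Nc_{UU'})=1+o(1).$$

Thus $\mathbb E_0|\widetilde X_b-1|=o(1)$, uniformly in $b$.

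There are $O(1/\xi)$ checkpoints up to $N$, so only $O(J/\xi)=O(m^{11/24})=o(R)$ blocks are bad at any of them. When $N_v\le N$, every other block has $X_b=\widetilde X_b$. Since all $X_b$ are nonnegative, on this event

$$\Lambda\ge1-o(1)-\frac1R\sum_b|\widetilde X_b-1|.$$

Markov's inequality completes the proof. □

### B.3 Proof of Theorem 4.2

Put $Q=\lfloor|V|N/200\rfloor=\Theta(m\varepsilon^{-2}\log m)$. Suppose a correct algorithm uses at most $Q/100$ expected comparisons on every instance. Stop it with an arbitrary output if it attempts more than $Q$ comparisons. Its error probability is then at most $1/3+1/100$.

The stopped algorithm queries at most $Q\le mN$ tasks. Given the free information of Appendix B.2, each comparison can be answered by reading at most two labels. Hence $\sum_vN_v\le2Q$, and at most $|V|/100$ candidates have $N_v>N$.

Let $H$ be the set of candidates that the output includes with probability at least $1/2$. Then $|H|\le2k$. By Lemma B.2,

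$$P_v[v\notin H]\ge0.9\,P_0[v\notin H,\ \Lambda\ge0.9]\ge0.9\,P_0[v\notin H,\ N_v\le N]-o(1).$$

Averaging over $v\in V$ gives, for large $m$,

$$\frac1{|V|}\sum_vP_v[v\notin H]\ge0.9\Big(1-\frac{2k}{|V|}-\frac1{100}\Big)-o(1)>0.8.$$

By Lemma B.1, every term in this average is at most $1/3+1/100$, a contradiction. □

### B.4 Proof of Proposition 4.3

In the base instance, every task has ranking $1\succ\dots\succ m$. In instance $v$, each task independently moves $v$ to the top with probability $2\varepsilon$. A committee containing $1$ and $v$ has loss zero, and a committee omitting $v$ has loss at least $2\varepsilon$ against $v$. An adequate output must therefore have $v\in H$, with $H$ defined as above.

Fix the algorithm's internal randomness, and let $n_v$ count its comparisons involving $v$ in the base instance. Its run on instance $v$ differs from this run with probability at most $2\varepsilon n_v$. Let $Q$ be the number of comparisons in the base run, so that $\sum_vn_v=2Q$. Summing the success probabilities over $v$ gives $2m/3\le2k+4\varepsilon\,\mathbb EQ$. Since $k\le m/6$, we obtain $\mathbb EQ\ge m/(12\varepsilon)$. □

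## C Proof of Theorem 4.4

We use two published results.

**Sparse formulas** (Impagliazzo et al., 2001; Tovey, 1984). Consider CNF formulas with $\nu$ variables, at most three literals per clause, and at most three occurrences per variable. Under ETH, there is $c_0>0$ such that their satisfiability cannot be decided in time $O(2^{c_0\nu})$. Under randomized ETH, this also holds for bounded-error algorithms.

**Sparse parity checks** (Gallager, 1963, Chapter 2). There is $\alpha\in(0,1)$ such that, for every sufficiently large multiple $t$ of three, some binary linear code of length $2t$ and minimum distance at least $2\alpha t$ is defined by $t$ parity checks. Each check contains six coordinates, and each coordinate belongs to three checks.

Such a code has dimension at least $t$. After reordering coordinates, we can therefore fix a linear map $\mathrm{Enc}$ that extends any first $t$ coordinates to a codeword. We apply the code separately to each bit position of an alphabet $\Sigma=\mathbb F_2^h$. Distinct codewords in $\Sigma^{2t}$ still differ in at least $2\alpha t$ symbols.

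Below, $t$ is a constant determined by $\varepsilon$, and $\nu$ is sufficiently large in terms of $t$.

**Splitting the formula.** Partition the variables into $X_1,\dots,X_t$, each of size at most $\lceil\nu/t\rceil$. The *type* of a clause is the set of parts it meets, so there are at most $t^3$ types. Distribute the clauses of each type as evenly as possible among classes $F_1,\dots,F_t$.

Let $X_{ij}$ be the set of variables of $X_j$ that occur in $F_i$. At most $3\lceil\nu/t\rceil/t+t^3$ clauses of $F_i$ meet $X_j$. Hence

$$|X_{ij}|\le h:=\lfloor10\nu/t^2\rfloor.$$

We write an assignment to $X_{ij}$ as a symbol of $\Sigma$, padded with zeros.

**The groups.** There are $k=3t$ groups, each with at most $2^{ht}$ candidates.

- Row group $i\in[t]$ consists of the words $\mathrm{Enc}(a|_{X_{i1}},\dots,a|_{X_{it}})$, where $a$ ranges over the satisfying assignments of $F_i$. If this group is empty, we reject the formula.
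- Column group $j\le t$ consists of the vectors $(a|_{X_{1j}},\dots,a|_{X_{tj}})$, where $a$ ranges over the assignments to $X_j$.
- Column group $j$ with $t<j\le2t$ consists of all vectors in $\Sigma^t$.

A transversal specifies two $t\times2t$ matrices over $\Sigma$, one through its rows and one through its columns.

**The tests.** With probability $1/2$, choose a uniform cell and test whether the two matrices agree there. Otherwise, choose a uniform parity check and test whether its six columns sum to zero. A row group takes part with probability $1/(2t)$, and a column group with probability $7/(4t)$. Both are at most $2/t$.

A satisfying assignment gives a transversal that passes every test. We claim that, if the formula is unsatisfiable, every transversal fails with probability at least $\alpha/(2t)$.

If some parity check fails, the failure probability is at least $1/(2t)$. Otherwise, all rows of both matrices are codewords. The matrices cannot be equal, since the assignments behind the first $t$ columns would then combine to satisfy every $F_i$. They therefore differ in at least $2\alpha t$ of their $2t^2$ cells. This proves the claim.

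**From tests to coverage.** Each test has the form $\sum_{g\in G}z_g=0$, where $G$ is a set of at most six groups. After padding, $z_g\in\mathbb F_2^{ht}$ is a vector determined by the candidate chosen from group $g$.

To generate a task, draw a test, a uniform vector $\omega\in\mathbb F_2^{ht}$, and uniform bits $(e_g)_{g\in G}$ subject to having odd sum. The solvers are the candidates in groups $g\in G$ whose vectors satisfy $\langle\omega,z_g\rangle\ne e_g$. The ranking $\sigma$ puts solvers first and otherwise follows a fixed order.

A transversal has no solver exactly when $\langle\omega,z_g\rangle=e_g$ for all $g\in G$. If it passes the test, this is impossible by parity. If it fails, this has probability $\frac12\cdot2^{-(|G|-1)}\ge1/64$.

**The gap.** Apply Lemma 4.1 with $w=t/2$ and $|D|=22k$.

If the formula is satisfiable, some transversal $S$ has $\rho(S)=0$. Only a solver can precede all of $S$ in $\sigma$, so $\kappa(S)\le2/t$. Hence $L(S)=10/Z$.

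If the formula is unsatisfiable, every transversal has $w\rho(S)\ge\alpha/256$. Since $\alpha/256<1/2$ and $Z\le54t$, every committee then satisfies

$$\bar\ell(S)\ge\frac{10+\alpha/256}Z\ge\frac{10}Z+\frac{\alpha'}t,\qquad\text{where }\alpha'=\frac\alpha{13824}.$$

Let $t$ be the largest multiple of three with $\alpha'/t>\varepsilon$. For sufficiently small $\varepsilon$, the required code exists and $t\ge\alpha'/(2\varepsilon)$. The formula is satisfiable exactly when an $\varepsilon$-adequate lottery lists a committee with $\bar\ell(S)\le10/Z+\varepsilon$.

**The running time.** The ranking probabilities have a common denominator $f(t)2^{ht}$, for some function $f$. The distribution is therefore uniform over a list of $n=f(t)2^{ht}$ rankings, with repetitions. For fixed $t$, we have $mn=O(2^{20\nu/t})$.

Constructing this list, or evaluating $\bar\ell$ for one committee, takes time $2^{O(\nu/t)}=2^{O(\varepsilon\nu)}$, with an absolute constant in the exponent. An algorithm running in time $O((mn)^{c/\varepsilon})$ would take $O(2^{40c\nu/\alpha'})$ steps and list at most that many committees. Checking them would decide satisfiability in time $2^{O((c+\varepsilon)\nu)}$, again with an absolute constant in the exponent.

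For sufficiently small $c$ and every fixed $\varepsilon<c$, this is $O(2^{c_0\nu})$, contradicting ETH. The reduction is deterministic, so it also proves the randomized statement. □
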